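\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hb}{\mathbb{H}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{The Stochastic Rate of R-SPIDER Is Optimal on the Hyperbolic Plane,\\
Even When the Expected Loss Is Convex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

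\begin{abstract}
Given $L$-smooth samples, gradient variance $\sigma^2$ and initial gap $\Delta$,
R-SPIDER finds an $\eps$-stationary point with $O(\Delta L\sigma/\eps^3)$ oracle
calls, whatever the curvature. In Euclidean space, convexity of the expected loss
lowers the exponent from $3$ to $2$. We show that negative curvature cancels this
gain. On the hyperbolic plane of curvature $-(L/\sigma)^2$, for small $\eps$, every
randomized algorithm needs $\Omega(\Delta L\sigma/\eps^3)$ calls, even if the
expected loss is geodesically convex and samples can be queried repeatedly. Over
Hadamard manifolds of curvature at least $-k^2<0$, the worst-case complexity of this
problem is $\Theta(\Delta\sigma\min\{L,k\sigma\}/\eps^3)$ as $\eps\to0$. If the
oracle only returns fresh unbiased gradients of a smooth convex objective, the
worst-case complexity is $(2+o(1))k\Delta\sigma^2/\eps^3$. Our hard samples are
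nonconvex, and we show that this is necessary.
\end{abstract}

\section{Introduction}

We ask how many oracle calls it takes to find a point with
$\|\nabla f(x)\|\le\eps$ for the problem
\begin{equation}\label{eq:problem}
 \min_{x\in\Mc}\ f(x)=\E_\xi[f(x;\xi)],
\end{equation}
where $\Mc$ is a Riemannian manifold. Suppose that every sample $f(\cdot;\xi)$ is
$L$-smooth, that sample gradients have variance at most $\sigma^2$, and that the
initial gap is at most $\Delta$. The R-SPIDER algorithm of Zhang, Zhang and
Sra~\cite{rspider} then uses $O(\Delta L\sigma/\eps^3)$ calls. This guarantee
involves neither the curvature nor the diameter of $\Mc$.

There are reasons to hope for more. The Euclidean $\eps^{-3}$ lower
bound~\cite{arjevani} uses nonconvex functions whose dimension grows polynomially in
$1/\eps$. A manifold is often chosen because it makes $f$ geodesically convex, and
for convex $f$ on $\R^d$ it is enough to make $\widetilde O(\eps^{-2})$
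calls~\cite{allenzhu,foster}, whether or not the samples are convex. One might
expect curvature to enter this faster rate only through a constant.

We prove that curvature changes the exponent, already for the smoothed distance to
an unknown point of the hyperbolic plane. A rough count explains why. If the slope
of $f$ is about $\eps$, its minimizer may be at distance $\Delta/\eps$. At curvature
$-k^2$, it takes about $k\Delta/\eps$ bits to locate such a point, and each bit costs
about $\sigma^2/\eps^2$ noisy gradients.

This count treats the noise in different calls as independent. Variance reduction
works because it is not: a sample is a single smooth function, which the algorithm
may evaluate exactly at many points. Moreover, one exact gradient of our objective
would reveal its minimizer. Our main task is to build uniformly smooth samples whose
noise cannot be cancelled by repeated evaluation.

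\paragraph{Contributions.}
In all results $f$ is geodesically convex and $\eps$ is small enough, as specified
in Section~\ref{sec:main}.
\begin{itemize}
\item We prove an $\Omega(k\Delta\min\{\sigma,L/k\}^2/\eps^3)$ lower bound with
$L$-smooth samples on hyperbolic space of curvature $-k^2$, in every dimension
$d\ge2$. It also holds on positive definite matrices of every size $n\ge2$. With
$k=L/\sigma$ it matches R-SPIDER in all four parameters $\Delta,L,\sigma,\eps$.
\item For Hadamard manifolds of curvature at least $-k^2<0$, we give an algorithm
that uses $(2+o(1))k\Delta\sigma^2/\eps^3$ stochastic gradients. So convexity and a
curvature bound allow $L$ in the rate of R-SPIDER to be replaced by
$\min\{L,k\sigma\}$, and by nothing of smaller order.
\item When the oracle only returns fresh unbiased gradients, the constant $2$ is the
best that holds in all dimensions.
\item If every sample is convex and twice differentiable, a transfer of the SARAH
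analysis gives $O(\eps^{-2}\log(1/\eps))$ calls with no curvature bound. Thus the
lower bound cannot be extended to convex samples.
\end{itemize}
Table~\ref{tab:rates} collects the rates.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lccc}
\toprule
 & Euclidean \cite{allenzhu,foster} & Curvature in $[-k^2,0]$ & Any curvature $\le0$\\
\midrule
Smooth samples & $\widetilde O(\eps^{-2})$
 & $\Theta(\Delta\sigma\min\{L,k\sigma\}\eps^{-3})$ & $\Theta(\Delta L\sigma\eps^{-3})$\\
Fresh gradients only & $\widetilde O(\eps^{-2})$
 & $(2+o(1))k\Delta\sigma^2\eps^{-3}$ & $\Theta(\Delta L\sigma^2\eps^{-4})$\\
Smooth convex samples & $\widetilde O(\eps^{-2})$
 & $\widetilde O(\eps^{-2})$ & $\widetilde O(\eps^{-2})$\\
\bottomrule
\end{tabular}
\caption{Calls needed to reach $\|\nabla f\|\le\eps$ for smooth convex $f$, as
$\eps\to0$ with $k,L,\sigma,\Delta>0$ fixed. The last two columns are worst cases
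over Hadamard manifolds. The first two upper bounds in the last column are the
known nonconvex rates of R-SPIDER and of stochastic gradient descent.}
\label{tab:rates}
\end{table}

\subsection{Related Work}

\paragraph{Stationary points in stochastic optimization.}
R-SPIDER builds on SARAH~\cite{sarah} and SPIDER~\cite{spider}; see also the
parallel work~\cite{zhou}. Arjevani et al.~\cite{arjevani} proved lower bounds of
order $\eps^{-3}$ under mean-squared smoothness and $\eps^{-4}$ without it. Peng,
Tang and Jia~\cite{peng} recently obtained the tight nonconvex finite-sum bound when
every component is smooth, by hiding directions in weakly biased signs. We also use
biased signs. These stationarity bounds use nonconvex objectives in high dimension.
For convex objectives, Allen-Zhu~\cite{allenzhu} reached $\widetilde O(\eps^{-2})$
by recursive regularization. Foster et al.~\cite{foster} sharpened this and used
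noisy binary search to show that a logarithmic factor is necessary. Our lower bound
is also a noisy search, in a tree whose depth is polynomial in $1/\eps$. Our
algorithm combines recursive regularization with the use of an envelope as a
potential, as in Davis and Drusvyatskiy~\cite{davis}.

\paragraph{Lower bounds in Riemannian optimization.}
The rates of Zhang and Sra~\cite{zhangsra} for convex problems deteriorate with
negative curvature. The closest predecessor of our work is that of Hamilton and
Moitra~\cite{hamilton}. They ruled out acceleration on the hyperbolic plane by
comparing volume growth with the information in one noisy query. The count above
and the proof of Theorem~\ref{thm:constant} follow their idea. Their noise is drawn
anew at each query, so their model does not cover variance reduction. Criscitiello
and Boumal~\cite{cb22,cb23} treated exact oracles. Tight bounds for Lipschitz convex
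optimization on hyperbolic space were recently proved by
Criscitiello~\cite{crisc26} and Wu et al.~\cite{wu}. These works concern the
function gap or the distance to a minimizer. We know of no earlier $\eps^{-3}$ lower
bound for a convex objective with smooth samples, and of no earlier determination of
the leading constant.

\section{Preliminaries}

Throughout, $\Mc$ is a finite-dimensional \emph{Hadamard manifold}: it is complete,
simply connected and has nonpositive sectional curvature. We write $\dist$ for its
distance, $\Exp$ for its exponential map and $\Gamma_x^y$ for parallel transport
along the geodesic from $x$ to $y$. See~\cite{petersen} for background.

Two families of spaces carry our lower bounds. The first is hyperbolic space
$\Hb^d_k$, of dimension $d$ and curvature $-k^2$. The second is the space $\Pc^n_k$
of real positive definite $n\times n$ matrices, with
$\|U\|_X=k^{-1}\|X^{-1/2}UX^{-1/2}\|_F$. Its curvature lies in $[-k^2,0]$. The
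letters $c,C$ denote positive universal constants that may change between
occurrences.

\paragraph{Function classes.}
A function is \emph{convex} if it is convex along every geodesic. It is
\emph{$L$-smooth} if $\|\nabla f(y)-\Gamma_x^y\nabla f(x)\|\le L\dist(x,y)$ for all
$x,y$. For a $C^2$ function, this is equivalent to $|(f\circ\gamma)''|\le L$ along
all unit-speed geodesics $\gamma$. An $L$-smooth function satisfies
\begin{equation}\label{eq:descent}
 f(\Exp_x v)\le f(x)+\langle\nabla f(x),v\rangle+\tfrac L2\|v\|^2 .
\end{equation}
One function serves as both our hard objective and our regularizer:
\[
 H_\lambda(x,y)=\lambda^{-1}\log\cosh(\lambda\dist(x,y))\ \le\ \dist(x,y).
\]
If the curvature is at least $-k^2$ and $\lambda\ge k>0$, then
\begin{equation}\label{eq:H}
 H_\lambda(\cdot,y)\text{ is strictly convex and $\lambda$-smooth, and }
 \|\nabla_xH_\lambda(x,y)\|=\tanh(\lambda\dist(x,y)).
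\end{equation}
Indeed, at distance $r>0$ the radial eigenvalue of the Hessian is
$\lambda/\cosh^2(\lambda r)$. By Hessian comparison the other eigenvalues are
positive and at most $k\tanh(\lambda r)/\tanh(kr)$, which is at most $\lambda$ by
concavity of $\tanh$. At $r=0$ the Hessian is $\lambda I$.

\paragraph{Oracles.}
\begin{definition}[Sample oracle]
Independent copies $\xi^1,\xi^2,\dots$ of $\xi$ are drawn once. A call specifies any
index $i$ and any point $x$, and returns $f(x;\xi^i)$ and $\nabla f(x;\xi^i)$.
\end{definition}
\begin{definition}[Gradient oracle]
A call specifies a point $x$ and returns $g\in T_x\Mc$. Conditionally on the past,
$\E g=\nabla f(x)$ and $\E\|g-\nabla f(x)\|^2\le\sigma^2$.
\end{definition}
The sample oracle supports the two-point evaluations of R-SPIDER. Under
Assumption~\ref{as:var} below, it provides a gradient oracle if a new index is used
at each call.

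An algorithm may be randomized and adaptive. It knows $\Mc$, the initial point $x_0$
and all parameters. It \emph{solves the problem with $N$ calls} if, on every
admissible instance, it makes at most $N$ calls and outputs $\hat x$ with
$\Pb(\|\nabla f(\hat x)\|\le\eps)\ge2/3$. By Markov's inequality, bounds on
$\E\|\nabla f(\hat x)\|^2$ and on the expected number of calls give a guarantee of
this form, up to constant factors.

\section{The complexity of convex stationarity}\label{sec:main}

\begin{assumption}[Convex objective]\label{as:f}
The function $f$ is convex and $L$-smooth, and $f(x_0)-\inf f\le\Delta$.
\end{assumption}
\begin{assumption}[Variance]\label{as:var}
For all $x$, $\E\nabla f(x;\xi)=\nabla f(x)$ and
$\E\|\nabla f(x;\xi)-\nabla f(x)\|^2\le\sigma^2$.
\end{assumption}
\begin{assumption}[Smooth samples]\label{as:smooth}
Every sample $f(\cdot;\xi)$ is $L$-smooth on all of $\Mc$.
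\end{assumption}

Apart from convexity, these are the hypotheses of \cite[Theorem~1]{rspider}. That
theorem gives $\E\|\nabla f(\hat x)\|^2=O(\eps^2)$ with
$O(\Delta L(\sigma^2+1)/\eps^3)$ expected calls. Applied to $f/\sigma$, it shows that
R-SPIDER solves the problem with
\begin{equation}\label{eq:rspider}
 O(\Delta L\sigma/\eps^3)\ \text{ calls,}\qquad
 \text{for }\eps\le\min\{\sigma,L\Delta/\sigma\}.
\end{equation}
The restriction on $\eps$ absorbs rounding and the first batch.

\subsection{Lower bound with smooth samples}

\begin{theorem}\label{thm:lower}
Let $k,L,\sigma,\Delta>0$, and let $\Mc$ be $\Hb^d_k$ with $d\ge2$ or $\Pc^n_k$ with
$n\ge2$. Suppose $0<\eps\le c\min\{\sigma,L/k,k\Delta\}$. If an algorithm solves the
problem under Assumptions~\ref{as:f}--\ref{as:smooth} with $N$ calls to the sample
oracle, then
\[
 N\ \ge\ c\,\frac{k\Delta\min\{\sigma,L/k\}^2}{\eps^3}.
\]
The hard samples are $C^\infty$, and the bound holds even if a call returns all their
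derivatives at the query point. The hard objectives are $2k\eps$-smooth. On
$\Hb^d_k$ they have the form $2\eps H_k(\cdot,z)$ plus a constant.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}. The minimizer is indexed by a leaf of a binary tree of
depth about $k\Delta/\eps$. We expand the objective exactly into pieces attached to
the ancestors of that leaf. A sample gives random signs to the pieces of \emph{all}
nodes, with a small bias on the true path. The derivatives of the pieces are
summable at each point, so the smoothness of a sample does not depend on the depth.
Each level of the tree then costs about $\min\{\sigma,L/k\}^2/\eps^2$ calls.
\end{proof}

A rate that is independent of curvature must hold for the worst $k$. This recovers
both nonconvex rates of~\cite{arjevani} with a convex function of two variables.

\begin{corollary}\label{cor:free}
Consider the sample oracle.
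\begin{enumerate}
\item[(a)] Let $k=L/\sigma$ and $\eps\le c\min\{\sigma,L\Delta/\sigma\}$. Under
Assumptions~\ref{as:f}--\ref{as:smooth}, solving the problem on $\Hb^2_k$ takes at
least $c\Delta L\sigma/\eps^3$ calls.
\item[(b)] Let $k=L/(2\eps)$ and $\eps\le c\min\{\sigma,\sqrt{L\Delta}\}$. Under
Assumptions~\ref{as:f} and~\ref{as:var} alone, solving the problem on $\Hb^2_k$
takes at least $c\Delta L\sigma^2/\eps^4$ calls.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) is a special case of Theorem~\ref{thm:lower}. For (b), apply the theorem
with $k\sigma$ in place of $L$. The objective is still $L$-smooth, since $2k\eps=L$.
\end{proof}

The curvature in (a) does not depend on $\eps$. In (b) it must, as the next theorem
shows.

\subsection{A matching algorithm and the exact constant}

Let $\mathrm{SGD}(G,x_0,\eta,N)$ denote the list $x_0,\dots,x_{N-1}$ defined by
$x_{t+1}=\Exp_{x_t}(-\eta g_t)$, where $g_t$ is a stochastic gradient of $G$ at $x_t$.
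In our uses $G-f$ is known, so each step takes one call to the gradient oracle.

Algorithm~\ref{alg:main} makes one long run to get near an $\eps$-stationary point,
and then refines a few of the iterates. For $\delta\in(0,1/8]$ and $1\le j\le J$, its
parameters are
\begin{equation}\label{eq:params}
\begin{gathered}
 \eta_0=\min\Big\{\frac{\eps}{k\sigma^2},\frac{\delta}{10L}\Big\},\qquad
 N_0=\Big\lceil\frac{2\Delta}{(1-4\delta)\eta_0\eps^2}
      +\frac{3200(\sigma^2+L\Delta)}{\delta^2\eps^2}\Big\rceil,\qquad
 m=\Big\lceil\frac6\delta\Big\rceil,\\
 D=\operatorname{arccosh}\sqrt{2/\delta},\qquad
 J=\Big\lceil\log_2\frac{L}{\delta k\eps}\Big\rceil,\qquad
 \alpha=\frac{\delta\eps}{J},\qquad p=\frac1{60J},\\
 \lambda_j=2^jk,\qquad
 \eta_j=\min\Big\{\frac{p\alpha}{\lambda_j\sigma^2},\frac1{6L}\Big\},\qquad
 N_j=\Big\lceil\frac{2D^2}{p\alpha\lambda_j\eta_j}\Big\rceil .
\end{gathered}
\end{equation}

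\begin{algorithm}[ht]
\caption{SGD with recursive $\log\cosh$ regularization}\label{alg:main}
\begin{algorithmic}
\STATE $\mathcal X\leftarrow\mathrm{SGD}(f,x_0,\eta_0,N_0)$
\FOR{$m$ independent trials}
 \STATE draw $z_0$ uniformly from $\mathcal X$ and set $G_0\leftarrow f+\eps H_k(\cdot,z_0)$
 \FOR{$j=1,\dots,J$}
  \STATE draw $z_j$ uniformly from $\mathrm{SGD}(G_{j-1},z_{j-1},\eta_j,N_j)$
  \STATE $G_j\leftarrow G_{j-1}+\alpha H_{\lambda_j}(\cdot,z_j)$
 \ENDFOR
 \STATE estimate $\nabla f(z_J)$ by averaging $\lceil20m\sigma^2/(\delta\eps)^2\rceil$ calls
\ENDFOR
\RETURN the point $z_J$ whose estimate has the smallest norm
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\Mc$ have curvature in $[-k^2,0]$, with $k\ge0$. Suppose that
Assumption~\ref{as:f} holds, $\eps^2\le L\Delta$ and $k\eps\le L$. For every $\nu>0$,
the problem can be solved with
\[
 (2+\nu)\frac{k\Delta\sigma^2}{\eps^3}
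 +C_\nu\frac{\sigma^2+L\Delta}{\eps^2}\log^5\frac{2L\Delta}{\eps^2}
\]
calls to a gradient oracle, where $C_\nu$ depends only on $\nu$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}. We track the envelope
$\min_y\{f(y)+\eps H_k(x,y)\}$. Its second-order error is governed by $k\eps$ instead
of $L$, which permits steps of size $\eps/(k\sigma^2)$.
\end{proof}

\begin{theorem}\label{thm:constant}
Fix $d\ge2$ and $k,L,\sigma,\Delta>0$. Suppose the problem on $\Hb^d_k$ can be solved
with $N(\eps)$ calls for every $f$ satisfying Assumption~\ref{as:f} and every gradient
oracle. Then
\[
 \liminf_{\eps\to0}\ \eps^3N(\eps)\ \ge\ 2\Big(1-\frac1d\Big)k\Delta\sigma^2 .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:constant}. We compare the information in a gradient with
Gaussian noise to the growth rate of spheres.
\end{proof}

\begin{corollary}\label{cor:tight}
Fix $k,L,\sigma,\Delta>0$ and let $\eps\to0$. In the worst case over Hadamard
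manifolds of curvature at least $-k^2$, the optimal number of calls is
\begin{enumerate}
\item[(a)] $\Theta(\Delta\sigma\min\{L,k\sigma\}/\eps^3)$, with universal constants,
for the sample oracle under Assumptions~\ref{as:f}--\ref{as:smooth};
\item[(b)] $(2+o(1))k\Delta\sigma^2/\eps^3$ for gradient oracles under
Assumption~\ref{as:f}.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), apply Theorem~\ref{thm:lower} on $\Hb^2_{k'}$ with $k'=\min\{k,L/\sigma\}$,
and take the better of \eqref{eq:rspider} and Theorem~\ref{thm:upper}. For (b), let
$\nu\to0$ in Theorem~\ref{thm:upper} and $d\to\infty$ in Theorem~\ref{thm:constant}.
\end{proof}

When $k\sigma\le L$, Theorems~\ref{thm:lower} and~\ref{thm:upper} match for small
$\eps$ on each individual space $\Hb^d_k$ and $\Pc^n_k$. In that regime, reusing
samples saves at most a constant factor.

\subsection{Convex samples}

In Euclidean space, convexity of the mean and convexity of each sample lead to the
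same exponent. Together with Theorem~\ref{thm:lower}, the next statement shows that
negative curvature separates them.

\begin{proposition}\label{prop:convex}
Let $\Mc$ be any Hadamard manifold. Suppose Assumptions~\ref{as:f}--\ref{as:smooth}
hold, every sample is convex and $C^2$, and $\eps^2\le L\Delta$. Then
$O\big((\sigma^2+L\Delta)\eps^{-2}\log(2L\Delta/\eps^2)\big)$ calls to the sample
oracle suffice to obtain $\E\|\nabla f(\hat x)\|^2\le\eps^2$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:convex}. The variance estimate of Nguyen et al.~\cite{sarah}
compares only consecutive iterates, so it carries over to manifolds.
\end{proof}

\section{Discussion}

The stochastic guarantee of R-SPIDER cannot be improved by restricting to convex
objectives or to dimension two, as long as it is to remain independent of curvature.
Given convexity and a curvature bound, the best possible improvement is the one in
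Corollary~\ref{cor:tight}.

Several questions remain. We have not treated the finite-sum rates
of~\cite{rspider}. Our hyperbolic objectives are identified by one exact gradient,
so one full pass over a finite sum would minimize them. The lower-order term in
Theorem~\ref{thm:upper} has not been optimized. On $\Hb^d_k$ with $d$ fixed, we only
place the constant for gradient oracles between $2(1-1/d)$ and $2$, and we do not
determine the constant for the sample oracle. Finally, it would be interesting to
characterize the individual Hadamard manifolds on which the exponent is $3$.

\appendix
\begin{center}\bfseries\large Appendix\end{center}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We take $k=1$ until the last step. Primes denote derivatives along an arbitrary
unit-speed geodesic. Both spaces are homogeneous, so we may choose $x_0$.

\emph{First}, we construct the objectives. The following lemma contains all the
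geometry that we need.

\begin{lemma}\label{lem:pencil}
On $\Hb^d_1$ and on $\Pc^n_1$ there are smooth functions $A>0$, $A_1$, $A_0$ such that,
for every $s\in\R$, the function $Q_s=As^2+A_1s+A_0$ satisfies:
\begin{enumerate}
\item[(i)] along each unit-speed geodesic, $Q_s$ is a finite nonnegative combination
of functions $t\mapsto e^{\lambda t}$ with $|\lambda|\le1$;
\item[(ii)] $\|\nabla Q_s\|\ge Q_s/\sqrt2$;
\item[(iii)] $AQ_s\ge1$ everywhere, and $Q_s(x_0)\le2(1+s^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Represent $\Hb^d_1$ as $\{(u,y):u\in\R^{d-1},\ y>0\}$ with metric
$(|du|^2+dy^2)/y^2$. Let $x_0=(0,1)$ and
\[
 Q_s=\frac{|u-se_1|^2+y^2}{y},\qquad A=\frac1y .
\]
Then (iii) is immediate. Along a geodesic, $1/y$ is a positive multiple of
$e^{\pm t}$ or of $\cosh(t-t_0)$, and $\|\nabla(1/y)\|=1/y$. The function $Q_s$ is
$1/y$ composed with inversion in the unit sphere centered at $(se_1,0)$. This
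inversion is an isometry, so (i) and (ii) follow.

On $\Pc^n_1$ let $x_0=I$, $p_s=e_1-se_2$, $q_s=se_1+e_2$ and
\[
 Q_s(X)=p_s^\top Xp_s+q_s^\top X^{-1}q_s,\qquad A(X)=X_{22}+(X^{-1})_{11}.
\]
Unit-speed geodesics have the form $X^{1/2}e^{tU}X^{1/2}$, with $U$ symmetric and
$\|U\|_F=1$. Along them $Q_s=a^\top e^{tU}a+b^\top e^{-tU}b$, where $a=X^{1/2}p_s$ and
$b=X^{-1/2}q_s$. This gives (i). Since $a^\top b=0$,
\[
 \|\nabla Q_s\|=\|aa^\top-bb^\top\|_F=(|a|^4+|b|^4)^{1/2}\ge Q_s/\sqrt2 .
\]
Finally, $AQ_s\ge(e_1^\top X^{-1}e_1)(p_s^\top Xp_s)\ge(e_1^\top p_s)^2=1$ and
$Q_s(I)=2(1+s^2)$.
\end{proof}

By (i), $|Q_s'|,|Q_s''|\le Q_s$. Dividing by $s^2$ and letting $s\to\infty$ gives
$|A'|,|A''|\le A$. Likewise (iii) gives $A(x_0)\le2$. For $h\in(0,1]$, put
\[
 P_s=Q_s+h^2A=\tfrac12(Q_{s+h}+Q_{s-h}).
\]
This is a positive quadratic polynomial in $s$. Let $w(x)\in\mathbb C$ be its root in
the upper half-plane. Then $w$ is smooth, does not depend on $s$, and satisfies
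\begin{equation}\label{eq:root}
 P_s(x)=A(x)\,|w(x)-s|^2,\qquad \im w(x)\ge h .
\end{equation}

\begin{lemma}\label{lem:objective}
Let $|s|\le1$.
\begin{enumerate}
\item[(a)] $\log P_s$ is convex and $1$-smooth, and
$\log P_s(x_0)-\inf\log P_s\le\log(3/h)$.
\item[(b)] If $|w(x)-s|\ge3h$, then $\|\nabla\log P_s(x)\|>1/2$.
\item[(c)] $|w'|+|w''|\le C\im w$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The function $P_s$ inherits property (i). So $(\log P_s)''$ is the variance of a
distribution on $[-1,1]$, and lies in $[0,1]$. Also $P_s(x_0)\le6$ and
$P_s\ge2h\sqrt{AQ_s}\ge2h$.

(b) Let $\rho=h^2A/P_s=h^2/|w-s|^2\le1/9$. By (ii) and $\|\nabla A\|\le A$, the norm
is at least $(1-\rho)/\sqrt2-\rho>1/2$.

(c) Let $\gamma$ be the geodesic and write $w(\gamma(0))=u+\mathrm{i}y$. Consider the
quadratic polynomial
\[
 r\ \mapsto\ \frac{P_{u+yr}(\gamma(t))}{A(\gamma(0))\,y^2}.
\]
Its upper root is $(w(\gamma(t))-u)/y$, and at $t=0$ it equals $r^2+1$. Its first two
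$t$-derivatives at $0$ are quadratics bounded in absolute value by $r^2+1$ for all
real $r$. Hence their coefficients are at most $2$ in absolute value. Near $r^2+1$
the upper root is a fixed smooth function of the three coefficients, so the chain
rule proves the claim.
\end{proof}

\emph{Second}, we expand $\log|w-s|$ along a tree, using the multipole expansion
familiar from~\cite{fmm}. Fix an integer $T\ge1$, and set $r_j=8^{-j}$ and $h=r_T/3$.
Take the complete binary tree of depth $T$, and write $v^-$ for the parent of $v$.
Each node has a real center $c_v$. The root has center $0$, and the children of a
node $v$ of depth $j$ have centers $c_v\pm r_j/2$.

Fix a smooth $\psi:\mathbb C\to[0,1]$ with $\psi(\zeta)=1$ for $|\zeta|\le1$ and
$\psi(\zeta)=0$ for $|\zeta|\ge2$. For $v$ of depth $j$, let
\[
 \zeta_v=\frac{w-c_v}{r_j},\qquad \psi_v=\psi(\zeta_v),\qquad
 B_v=\{w:|\zeta_v|\le2\},\qquad \chi_v=\psi_{v^-}-\psi_v,
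\]
with $\psi_{v^-}=1$ when $v$ is the root. The discs of the two children of $v$ are
disjoint and lie in $\{|\zeta_v|\le3/4\}$. Hence the discs of any one depth are
disjoint, and $\chi_v=0$ on $\{|\zeta_v|\le1\}$. On the upper half-plane, define the
smooth functions
\begin{align*}
 \phi_{v,0}&=\chi_v\log|\zeta_v|-\mathbf 1_{\{j\ge1\}}\psi_{v^-}\log8
              +\mathbf 1_{\{j=T\}}\psi_v\log|\zeta_v|,\\
 \phi_{v,m}&=-\frac1m\,\chi_v\re\zeta_v^{-m}\qquad(m\ge1).
\end{align*}
If $v$ is not the root, they all vanish outside $B_{v^-}$. Put $\beta=4/5$.

\begin{lemma}\label{lem:expansion}
Let $v_0,\dots,v_T$ be a path from the root to a leaf, let $s=c_{v_T}$, and let
$t_j=(s-c_{v_j})/r_j$. Then $|t_j|\le4/7$ and, with $0^0=1$,
\begin{equation}\label{eq:expansion}
 \log|w-s|=\sum_{j=0}^T\sum_{m\ge0}t_j^m\phi_{v_j,m}(w).
\end{equation}
Moreover, at every point of $\Mc$, summing over all nodes of the tree,
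\begin{equation}\label{eq:summable}
 \sum_v\sum_{m\ge0}\beta^m\big(|(\phi_{v,m}\circ w)'|+|(\phi_{v,m}\circ w)''|\big)\le C .
\end{equation}
\end{lemma}
\begin{proof}
We have $|t_j|\le\frac12\sum_{i\ge0}8^{-i}=4/7$. Where $\chi_{v_j}\ne0$ we have
$|\zeta_{v_j}|>1$, so
\[
 \log|w-s|=-j\log8+\log|\zeta_{v_j}|-\sum_{m\ge1}\frac{t_j^m}{m}\re\zeta_{v_j}^{-m}.
\]
Also $\log|w-s|=-T\log8+\log|\zeta_{v_T}|$ everywhere. Multiply these identities by
$\chi_{v_j}$ and $\psi_{v_T}$, respectively, and add them. This gives
\eqref{eq:expansion}, because
\[
 \sum_{j=0}^T\chi_{v_j}+\psi_{v_T}=1,\qquad
 \sum_{j=0}^Tj\chi_{v_j}+T\psi_{v_T}=\sum_{j=1}^T\psi_{v_{j-1}} .
\]

For \eqref{eq:summable}, write $y=\im w\ge h$ and let $v$ have depth $j\ge1$. On the
support of $\chi_v$ we have $1\le|\zeta_v|\le20$. If $j=T$, then
$|\zeta_v|\ge y/r_T\ge1/3$ at all points under consideration. So the Euclidean
derivatives of $\phi_{v,m}$ of order $i\in\{1,2\}$ are at most $C(1+m)r_j^{-i}$. They
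vanish unless $w\in B_{v^-}$, which forces $y\le16r_j$. By
Lemma~\ref{lem:objective}(c), the node $v$ therefore contributes at most
\[
 C\sum_{m\ge0}\beta^m(1+m)\Big(\frac y{r_j}+\frac{y^2}{r_j^2}\Big)\le C\frac y{r_j}.
\]
At most two nodes of each depth contribute, and the geometric sum
$\sum_{j:\,y\le16r_j}y/r_j$ is at most $C$. For the root, the derivatives of order $i$
vanish on $|w|\le1$ and are at most $C(1+m)|w|^{-i}$ elsewhere. Since $y\le|w|$, the
root contributes at most $C$.
\end{proof}

We now define the samples. Let $a,b>0$ satisfy $\theta:=a/b\le1/21$. Given a path as
in Lemma~\ref{lem:expansion}, let $\xi=(\xi_{v,m})$ consist of independent signs with
\[
 \E\xi_{v_j,m}=\theta\,(t_j/\beta)^m,\qquad
 \E\xi_{v,m}=0\quad\text{for $v$ off the path}.
\]
These are valid means because $|t_j/\beta|\le5/7$. Set
\begin{equation}\label{eq:sample}
 f(x;\xi)=a\log A(x)+2b\sum_v\sum_{m\ge0}\beta^m\xi_{v,m}\,\phi_{v,m}(w(x)).
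\end{equation}
The path enters only through the law of $\xi$. Derivatives of $\phi_{v,m}$ of any fixed
order grow at most polynomially in $m$. So the series converges locally uniformly
with all its derivatives, uniformly in $\xi$, and expectation commutes with
differentiation. By \eqref{eq:root} and \eqref{eq:expansion},
\begin{equation}\label{eq:mean}
 \E f(x;\xi)=a\log A+2a\log|w-s|=a\log P_s(x).
\end{equation}
By \eqref{eq:summable} and $|A'|,|A''|\le A$, there is a universal $C_1$ such that
\begin{equation}\label{eq:bounds}
 \|\nabla f(x;\xi)\|\le C_1b,\qquad\|\nabla^2f(x;\xi)\|\le C_1b
 \qquad\text{for all $x$ and all $\xi$.}
\end{equation}

\emph{Third}, we show that the leaf is hard to find.

\begin{lemma}\label{lem:search}
Let the path $v_0,\dots,v_T$ be uniformly random, and put
$K=\lfloor1/(432\theta^2)\rfloor\ge1$. Suppose an algorithm makes at most $N$ calls to
the sample oracle for \eqref{eq:sample}, and its output satisfies
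$w(\hat x)\in B_{v_T}$ with probability at least $2/3$. Then $N\ge TK/12$. This holds
even if calls return all derivatives.
\end{lemma}
\begin{proof}
Say that a call $(i,x)$ \emph{visits} $v$ if $w(x)\in B_v$. A call visits at most one
node of each depth, and if it visits a node then it visits the ancestors of that
node. Call $\xi^i_v=(\xi^i_{v,m})_{m\ge0}$ a \emph{block}. We strengthen the oracle so
that it reveals $\xi^i_v$ for the root and for both children of each visited
non-leaf node. These blocks determine $f(\cdot;\xi^i)$ in a neighborhood of $x$.

Pad the run to exactly $N$ calls and append $K$ calls at $\hat x$. Let $n_j(t)$ count
the calls among the first $t$ that visit $v_j$. Let $\tau_j$ be the first $t$ with
$n_j(t)=K$, or $N+K$ if there is none. Since $n_{j+1}\le n_j$,
\[
 K\le\tau_0\le\tau_1\le\dots\le\tau_T\le N+K .
\]

Fix $j<T$. Let $\Pb$ be the true law of the path, the algorithm's random seed, and the
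transcript up to time $\tau_j$. Let $\Pb_j$ be the law of the same objects when the
blocks of $v_{j+1},\dots,v_T$ are made unbiased. Under $\Pb_j$, conditionally on $v_j$,
the rest of the path is uniform and independent of the stopped transcript. At most
$K$ calls in that transcript visit $v_j$. Each of them visits at most one of the
$2^{l-j}$ descendants of $v_j$ at depth $l$. Therefore
\begin{equation}\label{eq:visits}
 \E_j\,n_l(\tau_j)\le2^{-(l-j)}K\qquad(j\le l\le T).
\end{equation}

The Kullback--Leibler divergence of a fair sign with respect to a sign of mean $\mu$
is $-\frac12\log(1-\mu^2)$, which is at most $\mu^2$ for $|\mu|\le1/2$. For a whole
block it is thus at most $\theta^2\sum_m(5/7)^{2m}\le3\theta^2$. Given the path, a
newly revealed block is independent of the past under both laws, and a block
revealed again contributes nothing. A block of $v_{l+1}$ is revealed only by a call
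that visits $v_l$. The chain rule and \eqref{eq:visits} give
\[
 \mathrm{KL}(\Pb_j\,\|\,\Pb)\le3\theta^2\sum_{l=j}^{T-1}\E_j\,n_l(\tau_j)
 \le6\theta^2K\le\frac1{72}.
\]
By Pinsker's inequality the total variation distance is at most $1/12$. Since
$0\le n_{j+1}(\tau_j)\le K$, it follows from \eqref{eq:visits} that, under the true law,
\[
 \E\,n_{j+1}(\tau_j)\le\frac K2+\frac K{12}=\frac{7K}{12}.
\]

Let $S$ be the event $w(\hat x)\in B_{v_T}$. On $S$ every count reaches $K$, and a call
raises a count by at most one. So on every outcome
\[
 \tau_{j+1}-\tau_j\ge K\mathbf 1_S-n_{j+1}(\tau_j).
\]
Taking expectations and summing over $j$ gives
$N\ge\E(\tau_T-\tau_0)\ge TK(\frac23-\frac7{12})=TK/12$.
\end{proof}

\emph{Finally}, we choose the parameters.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $k=1$, take
\[
 a=2\eps,\qquad b=\min\{\sigma,L\}/C_1,\qquad T=\lfloor\Delta/(10\eps)\rfloor .
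\]
If $c$ is small enough, then $\theta\le1/21$, $T\ge1$ and $a\le L$. By
\eqref{eq:bounds}, Assumptions~\ref{as:var} and~\ref{as:smooth} hold. By
\eqref{eq:mean} and Lemma~\ref{lem:objective}(a), $f$ is convex and $2\eps$-smooth,
with gap at most $a\log(9\cdot8^T)\le5aT\le\Delta$.

By Lemma~\ref{lem:objective}(b), $\|\nabla f(\hat x)\|\le\eps$ implies
$|w(\hat x)-s|<3h=r_T$, and hence $w(\hat x)\in B_{v_T}$. An algorithm that succeeds
for every path also succeeds for a random one. Lemma~\ref{lem:search} now gives
\[
 N\ge\frac1{12}\cdot\frac{\Delta}{20\eps}\cdot\frac1{864\,\theta^2}
 \ge c\,\frac{\Delta\min\{\sigma,L\}^2}{\eps^3}.
\]
On $\Hb^d_1$, the distance formula gives $P_s(x)=2h\cosh\dist(x,z)$ with $z=(se_1,h)$.
So $f$ has the stated form.

For general $k$, start from the instance with parameters $(L/k,\sigma,k\Delta)$, and
divide all distances and all function values by $k$. Gradient norms are unchanged,
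smoothness constants are multiplied by $k$, and the gap is divided by $k$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

One lemma covers every run of SGD in Algorithm~\ref{alg:main}.

\begin{lemma}\label{lem:sgd}
Let the curvature lie in $[-k^2,0]$, and let $\lambda\ge k>0$ and $a>0$. Let $G$ be
convex and $\ell$-smooth, with $G^*=\inf G>-\infty$. Denote by $y(x)$ the minimizer of
$G+aH_\lambda(\cdot,x)$ and by $\Phi(x)$ its minimum value. For $\eta\le1/\ell$, the
iterates of $\mathrm{SGD}(G,x_0,\eta,N)$ satisfy
\begin{equation}\label{eq:sgd}
 \frac1N\sum_{t<N}\tanh^2\big(\lambda\dist(x_t,y(x_t))\big)
 \le\frac{\Phi(x_0)-G^*}{\eta a^2N}+\frac{\eta\lambda}{2a}(\sigma^2+Y)+W,
\end{equation}
where $Y=\frac1N\sum_{t<N}\|\nabla G(x_t)\|^2$ and $W$ is a random variable, with
\begin{equation}\label{eq:YW}
 \E Y\le\frac{2(G(x_0)-G^*)}{\eta N}+\eta\ell\sigma^2,\qquad
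 \E W=0,\qquad \E W^2\le\frac{\sigma^2+\E Y}{a^2N}.
\end{equation}
\end{lemma}
\begin{proof}
The minimizer exists and is unique, by coercivity and strict convexity. Write $\E_t$
for expectation given the history up to $x_t$. By \eqref{eq:descent},
\[
 \E_tG(x_{t+1})\le G(x_t)-\frac\eta2\|\nabla G(x_t)\|^2+\frac{\eta^2\ell\sigma^2}2 .
\]
Summing gives the bound on $\E Y$.

Let $y=y(x_t)$, $r=\dist(x_t,y)$ and $q_t=\tanh(\lambda r)$. We claim that
\[
 \langle\nabla G(x_t),\nabla_xH_\lambda(x_t,y)\rangle\ge aq_t^2 .
\]
This is trivial if $r=0$. Otherwise let $\gamma$ be the unit-speed geodesic from $y$ to
$x_t$. Optimality of $y$ gives $\nabla G(y)=aq_t\gamma'(0)$, so convexity gives
$\langle\nabla G(x_t),\gamma'(r)\rangle\ge aq_t$. The claim follows, since
$\nabla_xH_\lambda(x_t,y)=q_t\gamma'(r)$.

Now $\Phi(x_{t+1})\le G(y)+aH_\lambda(x_{t+1},y)$. Using \eqref{eq:descent},
\eqref{eq:H} and the claim, we get
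\[
 \E_t\Phi(x_{t+1})\le\Phi(x_t)-\eta a^2q_t^2
 +\frac{a\lambda\eta^2}2\big(\sigma^2+\|\nabla G(x_t)\|^2\big).
\]
Sum over $t$ and use $\Phi\ge G^*$. This gives \eqref{eq:sgd} with
\[
 W=\frac1{\eta a^2N}\sum_{t<N}\big(\Phi(x_{t+1})-\E_t\Phi(x_{t+1})\big).
\]
As an infimum of $a$-Lipschitz functions, $\Phi$ is $a$-Lipschitz. So the $t$-th
martingale difference has conditional variance at most
$a^2\eta^2(\sigma^2+\|\nabla G(x_t)\|^2)$, which proves the statements about $W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Replace $k$ by $\max\{k,\eps/\Delta\}$. This preserves the hypotheses and raises
$k\Delta\sigma^2/\eps^3$ by at most $\sigma^2/\eps^2$. So we may assume
$\eps/\Delta\le k\le L/\eps$. We analyze Algorithm~\ref{alg:main} with the
parameters~\eqref{eq:params}. Note that $D\ge1$ and $J\ge1$.

\emph{The long run.} Apply Lemma~\ref{lem:sgd} with $G=f$, $\ell=L$, $a=\eps$ and
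$\lambda=k$. Since $\Phi(x_0)\le f(x_0)$, the right side of \eqref{eq:sgd} is at most
\[
 \Big(\frac12-2\delta\Big)+\frac12+Z,\qquad Z=\frac{\eta_0k}{2\eps}Y+|W| .
\]
By \eqref{eq:YW}, $\E Y\le2\Delta/(\eta_0N_0)+\eta_0L\sigma^2\le\eps^2+\sigma^2$. Using
$k\eps\le L$ and $\eps^2\le L\Delta$, we obtain
\[
 \E Z\le\frac{k\Delta}{\eps N_0}+\frac{\eta_0L}2
  +\sqrt{\frac{2\sigma^2+\eps^2}{\eps^2N_0}}
 \le\frac{\delta^2}{3200}+\frac\delta{20}+\frac\delta{40}\le\frac\delta{10}.
\]
So $Z\le\delta$ with probability at least $0.9$. In that case the average of
$\cosh^{-2}(k\dist(x_t,y(x_t)))$ is at least $\delta$. Then at least a fraction
$\delta/2$ of these terms are at least $\delta/2$, which means
$\dist(x_t,y(x_t))\le D/k$. All $m$ trials miss these iterates with probability at
most $(1-\delta/2)^m\le e^{-3}<0.05$.

\emph{Refinement.} Consider the first trial that starts at such an iterate. Let $y_j$
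be the minimizer of $G_j$, and put $\lambda_0=k$. Since
$L/(\delta\eps)\le\lambda_J\le2L/(\delta\eps)$, every $G_j$ has smoothness constant at
most $L+k\eps+2\alpha\lambda_J\le\ell:=6L$. We show that, with probability at least
$0.9$,
\begin{equation}\label{eq:close}
 \dist(z_j,y_j)\le D/\lambda_j\qquad(0\le j\le J).
\end{equation}
This holds for $j=0$. Suppose it holds for $j-1$, condition on the past, and apply
Lemma~\ref{lem:sgd} with $G=G_{j-1}$, $a=\alpha$ and $\lambda=\lambda_j$. Then
$y(z_j)=y_j$, and
\[
 \Phi(z_{j-1})-G^*\le\alpha\dist(z_{j-1},y_{j-1})\le\frac{2D\alpha}{\lambda_j},\qquad
 G(z_{j-1})-G^*\le\frac{2\ell D^2}{\lambda_j^2}.
\]
Taking expectations in \eqref{eq:sgd} gives
\[
 \E\tanh^2\big(\lambda_j\dist(z_j,y_j)\big)
 \le\frac{2D}{\alpha\lambda_j\eta_jN_j}+\frac{\eta_j\lambda_j\sigma^2}{\alpha}
   +\frac{2\ell D^2}{\alpha\lambda_jN_j}\le3p .
\]
As $\tanh^2D>1/2$, step $j$ fails with probability at most $6p=1/(10J)$. This proves
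\eqref{eq:close}. When \eqref{eq:close} holds,
$\|\nabla G_J(z_J)\|\le\ell D/\lambda_J\le6D\delta\eps$. The function $G_J-f$ is
$(\eps+J\alpha)$-Lipschitz, so $\|\nabla f(z_J)\|\le(1+\delta+6D\delta)\eps$.

\emph{Selection.} By Chebyshev's inequality, all $m$ estimates have error at most
$\delta\eps$ with probability at least $0.95$. Altogether, with probability at least
$0.7$ the output satisfies
\[
 \|\nabla f(\hat x)\|\le(1+3\delta+6D\delta)\eps .
\]

\emph{Cost.} Let $C_\delta$ denote constants depending only on $\delta$. Since
$1/\eta_0\le k\sigma^2/\eps+10L/\delta$,
\[
 N_0\le\frac{2}{1-4\delta}\cdot\frac{k\Delta\sigma^2}{\eps^3}
      +C_\delta\frac{\sigma^2+L\Delta}{\eps^2}.
\]
Similarly,
\[
 \sum_{j=1}^JN_j\le J+2D^2\sum_{j=1}^J\Big(\frac{\sigma^2}{p^2\alpha^2}
   +\frac{6L}{p\alpha\lambda_j}\Big)
 \le C_\delta\Big(J^5\frac{\sigma^2}{\eps^2}+J^2\frac L{k\eps}\Big).
\]
We have $L/(k\eps)\le L\Delta/\eps^2$, and so $J\le C_\delta\log(2L\Delta/\eps^2)$. Hence
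all $m$ trials, including their estimates, fit within the second term of the theorem.

Finally, run this procedure with $\eps/(1+3\delta+6D\delta)$ in place of $\eps$. The
leading coefficient becomes $2(1+3\delta+6D\delta)^3/(1-4\delta)$. Since $D\delta\to0$
as $\delta\to0$, this is at most $2+\nu$ for some $\delta$ depending only on $\nu$.
\end{proof}

\section{Proof of Theorem~\ref{thm:constant}}\label{app:constant}

\begin{proof}
Fix $\delta>0$, and put $a=(1+\delta)\eps$ and $R=\Delta/a$. Draw $z$ uniformly from
the sphere of radius $R$ about $x_0$, and let $f=aH_k(\cdot,z)$. By \eqref{eq:H},
Assumption~\ref{as:f} holds once $ak\le L$. The oracle returns
$g_t=\nabla f(x_t)+\omega_t$, where $\omega_t$ is a fresh centered Gaussian vector in
$T_{x_t}\Mc$ with covariance $(\sigma^2/d)I$. Let $\Pb$ be the joint law of $z$, the
algorithm's seed and the transcript. Let $\Pb_0$ be the corresponding law when the
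oracle returns $\omega_t$ alone.

The success event is $S=\{k\dist(\hat x,z)\le\rho\}$, where $\tanh\rho=1/(1+\delta)$.
Two points $z,z'$ of the sphere that subtend an angle $\vartheta$ at $x_0$ satisfy
\[
 \sinh\big(k\dist(z,z')/2\big)=\sinh(kR)\sin(\vartheta/2).
\]
So for fixed $\hat x$, the successful $z$ lie in a cap of angular radius at most
$\pi\sinh\rho/\sinh(kR)$. Under $\Pb_0$ the output is independent of $z$. Hence, for
small $\eps$,
\[
 \Pb_0(S)\le C_{d,\delta}\,e^{-(d-1)kR}.
\]

Under $\Pb$, the log-likelihood ratio is
\[
 \Lambda=\log\frac{d\Pb}{d\Pb_0}
 =\frac d{\sigma^2}\sum_t\Big(\tfrac12\|\nabla f(x_t)\|^2
   +\langle\omega_t,\nabla f(x_t)\rangle\Big).
\]
Put $V=Nda^2/(2\sigma^2)$. The first terms contribute at most $V$. The second terms
form a martingale of variance at most $2V$. By Chebyshev's inequality,
$\Pb(\Lambda>V+4\sqrt V)\le1/8$. A change of measure gives
\[
 \tfrac23\le\Pb(S)\le\tfrac18+e^{V+4\sqrt V}\,\Pb_0(S).
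\]
As $\eps\to0$ we have $R\to\infty$, so $V\ge(1-o(1))(d-1)kR$. Equivalently,
\[
 N\ge(1-o(1))\cdot2\Big(1-\frac1d\Big)\frac{k\Delta\sigma^2}{(1+\delta)^3\eps^3}.
\]
Letting $\delta\to0$ completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:convex}}\label{app:convex}

\begin{proof}
Let $S=\lceil\log_2(2L\Delta/\eps^2)\rceil$, $\rho=1/(24S)$, $\eta=\rho/L$ and
$U_s=2^{1-s}L\Delta$. We construct points $z_0=x_0,z_1,\dots,z_S$ such that
\begin{equation}\label{eq:epochs}
 \E\|\nabla f(z_s)\|^2\le U_s,\qquad \E f(z_s)-\inf f\le(1+s/S)\Delta .
\end{equation}
For $s=0$ this follows from \eqref{eq:descent}. Since $U_S\le\eps^2$, we can output $z_S$.

Given $z_s$, put $y_0=z_s$ and $m=\lceil16\Delta/(\eta U_s)\rceil$. Let $v_0$ be the
average of $\lceil\sigma^2/(\rho U_s)\rceil$ fresh sample gradients at $y_0$. For
$t=1,\dots,m$, draw a fresh $\xi$, write $\Gamma=\Gamma_{y_{t-1}}^{y_t}$, and set
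\[
 y_t=\Exp_{y_{t-1}}(-\eta v_{t-1}),\qquad
 u_t=\nabla f(y_t;\xi)-\Gamma\nabla f(y_{t-1};\xi),\qquad
 v_t=\Gamma v_{t-1}+u_t .
\]
Draw $z_{s+1}$ uniformly from $y_0,\dots,y_{m-1}$.

Integrating the transported Hessian of the sample along the step gives
$u_t=-\eta M_t\Gamma v_{t-1}$, where $M_t$ is symmetric and $0\preceq M_t\preceq LI$.
Hence $\|u_t\|^2\le-\rho\langle u_t,\Gamma v_{t-1}\rangle$, and
\[
 \|v_t\|^2\le\|v_{t-1}\|^2-(2/\rho-1)\|u_t\|^2 .
\]
It follows that $\sum_t\|u_t\|^2\le\rho\|v_0\|^2$. Let $e_t=v_t-\nabla f(y_t)$. The
increment $e_t-\Gamma e_{t-1}$ is $u_t$ minus its conditional mean, so
\[
 \E\|e_t\|^2\le\E\|e_0\|^2+\rho\,\E\|v_0\|^2\le\rho U_s+\rho(1+\rho)U_s\le3\rho U_s .
\]
By \eqref{eq:descent},
$f(y_{t+1})\le f(y_t)-\frac\eta2\|\nabla f(y_t)\|^2+\frac\eta2\|e_t\|^2$. Summing gives
\begin{align*}
 \E\|\nabla f(z_{s+1})\|^2&\le\frac{4\Delta}{\eta m}+3\rho U_s\le\frac{U_s}2,\\
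 \E f(z_{s+1})-\E f(z_s)&\le\tfrac32(m-1)\eta\rho U_s\le24\rho\Delta=\frac\Delta S .
\end{align*}
This proves \eqref{eq:epochs}. Epoch $s$ uses $O(S(\sigma^2+L\Delta)/U_s)$ calls. These
costs grow geometrically and $U_{S-1}>\eps^2$, so the total is
$O(S(\sigma^2+L\Delta)/\eps^2)$.
\end{proof}

\end{document}
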